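# A Short Proof of Prescribed Performance for Decentralized $k$-hop Observers Based on Peak Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zaccherini, Liu and Dimarogonas on $k$-hop Prescribed Performance State Observers. The setting is theirs: a fixed undirected graph, locally Lipschitz drifts, bounded disturbances and input estimation errors, and performance functions that meet an initialization condition and a design condition. The estimation errors then respect their prescribed bounds for as long as the agents' trajectory exists. The proof uses no Lyapunov function and never differentiates the transformed errors. Each agent is examined at the instant when its correction term peaks, which gives one linear inequality for the vector of peak values. If the drift is globally Lipschitz or the estimated state is bounded, this inequality also bounds the corrections uniformly in time, even when the performance functions tend to zero.

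## I. Introduction

In a multi-agent system (MAS), an agent may need the state of another agent with which it cannot communicate. The $k$-hop Prescribed Performance State Observer of [1], built on Prescribed Performance Control [2], supplies an estimate with a guaranteed error bound. Each estimating agent measures its disagreement with its neighbors and applies a correction that becomes infinite on the boundary of a prescribed funnel. The difficulty is that the neighbors' corrections may also be large, and may push the disagreement outward.

The main theorem of [1] shows that the boundary is never reached. Its proof derives the dynamics of a transformed error $\epsilon$ and differentiates $V=\frac12\|\epsilon\|^2$. It then bounds the gains from below, completes a square to obtain a decay inequality, and studies the sublevel sets of a second function, $1-e^{-V}$. Later work relaxes the design condition [3] and treats directed switching graphs with a diagonal Lyapunov weighting [4]. For the related problem of leaderless funnel coupling, Lee, Trenn and Shim [5] avoid Lyapunov functions, and obtain bounded inputs for vanishing funnels under additional assumptions on the drifts. They use an induction over growing sets of agents that approach the boundary along sequences of times.

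Our proof treats one agent at a time. The correction turns out to be a monotone function of the two distances to the funnel walls. Hence it cannot attain a new peak while the disagreement is retreating faster than the walls move. This gives
$$MK\le b,$$
where $M$ is the coupling matrix, $K$ collects the peak corrections, and $b$ bounds the data. The theorem follows on multiplying by $K^\top$.

Several ingredients are classical. Arguing with the distance to the boundary is standard for a single funnel; see [6] and the short account in [7, Thm. 1]. So is confining a maximal solution to a compact set [6], [8]. Our use of the signs of $M$ is that of the discrete maximum principle, and bounding each supremum by the neighboring ones is the small-gain idea [9]. The contribution here is the monotone form of the correction and the resulting peak inequality, which replace the Lyapunov analysis. The only outside result used in the proof is the basic existence theorem for differential equations.

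Section II fixes the setting, and Section III proves the peak inequality. Section IV deduces the theorem, Section V applies the argument to the input observer, and Section VI concludes.

## II. Preliminaries and Problem Setting

**Notation:** $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are componentwise. Solutions are locally absolutely continuous and satisfy their equations almost everywhere (a.e.).

We use Carathéodory's theorem in the following form [10, Sec. I.5]. Let $\mathcal D$ be relatively open in $\mathbb R_{\ge0}\times\mathbb R^n$, with $(0,y_0)\in\mathcal D$. Let $G(t,y)$ be measurable in $t$ and, on each compact subset of $\mathcal D$, bounded and Lipschitz in $y$. Then $\dot y=G(t,y)$, $y(0)=y_0$, has a unique maximal solution in $\mathcal D$. It is defined on an interval $[0,\tau)$, and no compact subset of $\mathcal D$ contains its graph.

### A. Multi-agent systems

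Agent $i\in\{1,\dots,N\}$ obeys
$$\dot x_i=f_i(x_i)+g_i(u_i)+w_i(\boldsymbol x,t),\tag{1}$$
where $\boldsymbol x$ is the global state.

**Assumption 1:** Each $f_i$ is locally Lipschitz, each $g_i$ is measurable and essentially locally bounded, and each $w_i$ is continuous and bounded.

We consider any trajectory of (1), defined on $[0,t_f)$ with $0<t_f\le\infty$. As in [1], the states are written as scalars. Remark 2 covers vector states.

### B. Communication graph

The graph $\mathcal G$ is fixed, undirected and connected, and $\mathcal N_i$ is the set of neighbors of $i$. The $k$-hop neighbors of $i$ are the agents joined to $i$ by a path of length between $2$ and $k$. These are the agents that estimate $x_i$.

Each target agent can be treated separately. We therefore fix an agent $i$ with $\eta\ge1$ such neighbors, index them by $j=1,\dots,\eta$, and omit $i$ from most symbols.

### C. State and input estimates

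Agent $j$ holds an estimate $\hat x^j$ of $x_i$ and an estimate $\hat g^j$ of $g_i(u_i)$. The errors are
$$y_j=\hat x^j-x_i,\qquad \tilde g_j=\hat g^j-g_i(u_i),$$
with stacked vectors $y$ and $\tilde g$. All signals are measurable in time.

### D. Problem formulation

**Definition 1:** A prescribed performance function is a positive $\mathcal C^1$ function on $\mathbb R_{\ge0}$ that is bounded and has a bounded derivative.

No positive lower bound is required. Given such functions $\delta_1,\dots,\delta_\eta$, the goal is to show that the observer of [1] has a solution on all of $[0,t_f)$, and that $|y_j(t)|<\delta_j(t)$ there.

## III. Disagreement Dynamics

### A. Disagreement vector and problem reformulation

Let $h_j$ be the number of common neighbors of $j$ and $i$; these agents relay $x_i$ to $j$. The disagreement of agent $j$ is
$$\xi_j=\sum_{l\sim j}(\hat x^j-\hat x^l)+h_j(\hat x^j-x_i),$$
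where the sum runs over the $k$-hop neighbors of $i$ adjacent to $j$. Thus
$$\xi=My,\qquad M=L+\operatorname{diag}(h_1,\dots,h_\eta),\tag{2}$$
where $L$ is the Laplacian of the subgraph induced by the $k$-hop neighbors of $i$. The matrix $M$ is symmetric, and $M_{jl}\le0$ for $l\ne j$. Let $\lambda$ be its smallest eigenvalue.

The observer uses prescribed performance functions $\rho=(\rho_1,\dots,\rho_\eta)$ that satisfy the design condition
$$\|\rho(t)\|\le\lambda\min_j\delta_j(t)\qquad\text{for all }t\ge0.\tag{3}$$
This condition forces $\lambda>0$. Define the funnel
$$\mathcal D=\{(t,y):\ 0\le t<t_f,\ \ |(My)_j|<\rho_j(t)\text{ for all }j\}.$$
At every point of $\mathcal D$,
$$|y_j|\le\|y\|\le\frac{\|My\|}{\lambda}<\frac{\|\rho(t)\|}{\lambda}\le\delta_j(t).\tag{4}$$
As in [1], it therefore suffices to keep the error in $\mathcal D$.

**Remark 1:** Although the proof does not need it, $\lambda>0$ also follows from the graph, so (3) is not vacuous. Suppose that $y^\top My=\sum_{\{j,l\}:\,j\sim l}(y_j-y_l)^2+\sum_jh_jy_j^2$ vanishes. On a path $i,a_1,\dots,a_p=j$ with $2\le p\le k$, we have $h_{a_2}\ge1$. Hence $0=y_{a_2}=\dots=y_j$.

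### B. Peak corrections

Put $e_j=\xi_j/\rho_j$, $T(e)=\ln\frac{1+e}{1-e}$ and $J_T(e)=\frac{2}{1-e^2}$. The correction used in [1] is
$$v_j=\rho_j^{-1}J_T(e_j)\,T(e_j).\tag{5}$$
In terms of the distances from $\xi_j$ to the two walls $\mp\rho_j$, it reads
$$v_j=F(\rho_j+\xi_j,\ \rho_j-\xi_j),\qquad F(p,q)=\Big(\frac1p+\frac1q\Big)\ln\frac pq.\tag{6}$$
For $p,q>0$ we have $p^2\,\partial_pF=1+\frac pq-\ln\frac pq>0$ and $F(p,q)=-F(q,p)$. So *$F$ is strictly increasing in $p$ and strictly decreasing in $q$.*

**Lemma 1 (peak inequality):** On an interval $[0,t_1]$, let $\xi$ satisfy $|\xi_j|<\rho_j$ for all $j$ and solve $\dot\xi=M(d-v)$, where $d$ is a measurable signal. Let $b\in\mathbb R^\eta$ satisfy, for all $j$,
$$b_j\ge|(Mv(0))_j|,\qquad b_j\ge|(Md(t))_j|+|\dot\rho_j(t)|\quad\text{a.e.}\tag{7}$$
Then the peak values $K_j=\max_{[0,t_1]}|v_j|$ satisfy $MK\le b$.

*Proof:* Fix $j$ and a time $s$ with $|v_j(s)|=K_j$. The hypotheses are unchanged if $\xi$, $d$ and $v$ all change sign, so assume $v_j(s)=K_j$. For $l\ne j$ we have $v_l(s)\le K_l$ and $M_{jl}\le0$. Therefore
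$$(MK)_j\le(Mv(s))_j.$$
Suppose that the right side exceeds $b_j$. Then $s>0$ by (7), and by continuity $(Mv)_j>b_j$ on some interval $[s',s]$ with $s'<s$. There,
$$\dot\xi_j=(Md)_j-(Mv)_j<-|\dot\rho_j|\quad\text{a.e.},$$
so $\rho_j+\xi_j$ strictly decreases and $\rho_j-\xi_j$ strictly increases. By (6), $v_j(s')>v_j(s)=K_j$, a contradiction. ∎

## IV. $k$-hop Prescribed Performance State Observer

The observer of [1] is
$$\dot{\hat x}^j=f_i(\hat x^j)+\hat g^j-v_j,\qquad j=1,\dots,\eta.\tag{8}$$
Subtracting (1) gives
$$\dot y=d-v,\qquad d_j=f_i(x_i+y_j)-f_i(x_i)+\tilde g_j-w_i.\tag{9}$$
Part (i) below is [1, Thm. 1], with the existence of the solution made explicit. Part (ii) is a by-product.

**Theorem 1:** Consider a trajectory of (1) on $[0,t_f)$ under Assumption 1, and the observers (8) of any agent $i$. Suppose that $\tilde g$ is bounded, that $|\xi_j(0)|<\rho_j(0)$ for all $j$, and that (3) holds.

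(i) The observers have a unique solution on $[0,t_f)$. For all $j$ and all $t\in[0,t_f)$, it satisfies $|\xi_j(t)|<\rho_j(t)$ and
$$|\hat x^j(t)-x_i(t)|<\delta_j(t).$$

(ii) If, in addition, $f_i$ is globally Lipschitz or $x_i$ is bounded, then $v$ is bounded on $[0,t_f)$ and $\sup_{t<t_f}|e_j(t)|<1$ for all $j$.

*Proof:* The right side of (9) is measurable in $t$, and it is bounded and Lipschitz in $y$ on compact subsets of $\mathcal D$. Let $y$ be the maximal solution in $\mathcal D$, defined on $[0,\tau)$. By (4), part (i) follows once $\tau=t_f$.

Suppose $\tau<t_f$. Then $x_i$ is bounded on $[0,\tau]$ and $y$ is bounded by (4), so $d$ is bounded on $[0,\tau)$. Choose $b$ satisfying (7) on this interval. For any $t_1<\tau$, Lemma 1 and $K\ge0$ give
$$\lambda\|K\|^2\le K^\top MK\le K^\top b\le\|K\|\,\|b\|.$$
Hence
$$\|v(t)\|\le\|b\|/\lambda\qquad\text{for all }t<\tau.\tag{10}$$
So $J_T(e_j)T(e_j)=\rho_jv_j$ is bounded. Since $|J_T(e)T(e)|\to\infty$ as $|e|\to1$, there is $c<1$ with $|e_j|\le c$ on $[0,\tau)$ for all $j$. The graph of $y$ thus lies in
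$$\{(t,y):\ 0\le t\le\tau,\ \ |(My)_j|\le c\rho_j(t)\text{ for all }j\}.$$
This is a compact subset of $\mathcal D$, which contradicts maximality and proves (i).

Under either hypothesis of (ii), $d$ is bounded on all of $[0,t_f)$. The derivation of (10) and of $|e_j|\le c$ then applies with $\tau=t_f$. ∎

**Remark 2 (vector states):** For $x_i\in\mathbb R^{n_i}$, the corrections and hypotheses are imposed on each coordinate, as in [1]. Define $\mathcal D$ by the constraints on all coordinates. Then (4) bounds the whole error, so $d$ is bounded as before. The coordinates interact only through $d$, so Lemma 1 applies to each of them and the rest of the proof is unchanged.

**Remark 3 (feedback):** Nothing is assumed about how $u_i$ and $\hat g^j$ are generated. They may be the signals of a closed loop that uses the estimates. Under the hypotheses of (ii), such a closed-loop solution cannot end by reaching the funnel boundary.

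**Remark 4 (the Lyapunov route):** Working on a finite interval also shortens the argument of [1]. With $V=\frac12\sum_jT(e_j)^2$ and $r_j=(Md)_j-\dot\rho_je_j$, the chain rule gives
$$\dot V=v^\top(r-Mv)\le\|r\|^2/(4\lambda).$$
So $V$ is bounded on $[0,\tau)$ when $\tau<t_f$, which again yields $|e_j|\le c<1$ and hence (i). This variant needs neither a decay rate nor a second auxiliary function. However, it relies on $v$ being the gradient of $V$ in $\xi$ and on the quadratic form of $M$, and its bound grows with $\tau$. It gives neither (ii) nor the next remark.

**Remark 5 (symmetry):** Lemma 1 uses only that $M_{jl}\le0$ for $l\ne j$. Suppose that $M$ has this sign pattern and an entrywise nonnegative inverse, as it does for a fixed directed graph [4, Sec. III-A]. Then $K\le M^{-1}b$ replaces (10), and $|y_j|<(M^{-1}\rho)_j$ replaces (4). Theorem 1 follows with (3) replaced by $M^{-1}\rho\le\delta$, the componentwise design condition of [3].

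The proof also covers the observer without a drift model. The next statement contains [1, Thm. 2].

**Corollary 1:** Under the hypotheses of Theorem 1, conclusion (i) remains true if $f_i(\hat x^j)$ is deleted from (8).

*Proof:* Now $\dot y=d-v$ with $d_j=\tilde g_j-f_i(x_i)-w_i$. This signal is measurable and bounded on $[0,\tau]$ for every $\tau<t_f$, which is all that the proof of (i) requires. ∎

## V. $k$-hop Prescribed Performance Input Observer

The input observer of [1] uses the disagreement $\mu=M\tilde g$ and prescribed performance functions $\omega_j$ and $\theta_j$. In the notation of (6), it is
$$\dot{\hat g}^j=-F(\omega_j+\mu_j,\ \omega_j-\mu_j).\tag{11}$$
We recover [1, Thm. 3], which supplies the bound on $\tilde g$ assumed above.

**Corollary 2:** Suppose that $t\mapsto g_i(u_i(t))$ is locally absolutely continuous with bounded derivative. Suppose also that $|\mu_j(0)|<\omega_j(0)$ for all $j$ and that $\|\omega(t)\|\le\lambda\min_j\theta_j(t)$ for all $t$. Then (11) has a unique solution on $[0,t_f)$, and $|\tilde g_j(t)|<\theta_j(t)$ there for all $j$.

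*Proof:* Repeat the proof of Theorem 1(i) with $(\tilde g,\mu,\omega,\theta)$ in place of $(y,\xi,\rho,\delta)$, and with the bounded signal $d_j=-\frac{d}{dt}g_i(u_i(t))$. ∎

## VI. Conclusion and Future Work

The observer guarantees of [1] follow, under their original hypotheses, from the inequality $MK\le b$ for the peak corrections. That inequality uses only the monotonicity of the correction in the two wall distances and the signs of the coupling matrix.

We have considered fixed graphs only. It remains to be seen whether peak estimates also simplify the switching analysis of [4].
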